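# Learning from Partial Labels in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial-label learning, each training input comes with a set of candidate labels that contains the true one. Cour, Sapp and Taskar showed that such data suffices for learning when no wrong label always accompanies the true one, that is, when the ambiguity degree $\varepsilon$ is below 1. We show that the same condition suffices for *efficient* learning. Suppose that each class is linearly separable from the rest, and that candidate sets of size at most $k$ are drawn from unknown class-conditional distributions. For every fixed $k$ and every $\varepsilon<1$, we learn an accurate linear classifier in time polynomial in the dimension and the number of labels. We need no margin, no assumption on the shape of the input distribution, no unambiguous examples and no invertibility of the labeling process. When $\varepsilon<1/k$, a convex formulation succeeds even if the sets depend arbitrarily on the input. The exponent of our running time is linear in $k$, which is necessary for statistical query algorithms. The method also classifies all class-conditional weak supervision of such classifiers: efficient learning is governed by convex independence of the rows of the labeling matrix.

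**Keywords:** weakly supervised learning, partial labels, ambiguity degree, computational complexity, boosting

## 1. Introduction

We study multiclass learning when every example carries several candidate labels, exactly one of them correct. A face in a television scene, for instance, belongs to one of the few characters whom the screenplay places in that scene. The cast may be large, but each candidate set is small. In the video data of Cour et al. (2011) there are up to 32 labels and at most three candidates per face.

Cour et al. introduced the ambiguity degree $\varepsilon$, the largest probability with which a given wrong label appears among the candidates. They proved that the true error of a classifier is at most $1/(1-\varepsilon)$ times its probability of predicting outside the candidate set. Minimizing that probability is a non-convex problem, so they proposed a convex loss that averages the scores of the candidates. Their error bound for this loss vanishes only if the score of the true label outweighs the negative scores of the other candidates. Separability of the classes does not ensure this.

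This leaves a basic question: does $\varepsilon<1$ allow learning in polynomial time? We answer it for the one-against-all classifiers on which their formulation is built. Our contributions are the following.

- We give a polynomial-time learner for **every** $\varepsilon<1$, when candidate sets have bounded size and are drawn from unknown class-conditional distributions. A small dependence on the input is tolerated (Theorem 2). To our knowledge this was open even for sets of size two.

- For sets of size at most $k$ that depend arbitrarily on the input, we give a convex loss that learns in polynomial time whenever $\varepsilon<1/k$ (Proposition 8 and Corollary 9).

- Both running times are $d^{O(k)}$ in the dimension $d$. We show that statistical query algorithms need $d^{\Omega(k)}$, however small $\varepsilon>0$ is (Theorem 10).

- For any fixed labeling matrix with distinct rows, we learn in polynomial time if no row is a convex combination of the others. Otherwise, no polynomial statistical query algorithm exists (Theorem 11).

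Section 2 reviews earlier work, and Section 3 states the model and the main theorem. Section 4 develops a reduction to noisy binary classification. Section 5 uses it to disambiguate examples and learn a classifier. Section 6 gives the convex formulation, and Section 7 treats the limits of efficient learning. The algorithms are listed in Appendix A, and the proofs are in Appendix B.

## 2. Related Work

We review the known guarantees and hardness results, and then the techniques that we borrow.

### 2.1 Guarantees for Partial Labels

Liu and Dietterich (2014) proved that empirical risk minimization learns whenever $\varepsilon<1$, without an efficient way to carry it out. Nonparametric methods are consistent under conditions on the geometry of the data (Cabannes et al., 2021). Bhattacharjee and Manwani (2019) proved mistake bounds when the *average* candidate score separates the data. They left open the analysis of the loss based on the maximum candidate score.

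Another line of work undoes the labeling process. This requires a known left-invertible labeling matrix (Cid-Sueiro, 2012; van Rooyen and Williamson, 2018) or a specific generation model (Feng et al., 2020). Fotakis et al. (2021) simulate statistical query algorithms from coarse labels, provided the coarsening preserves information about the label distribution. The condition $\varepsilon<1$ does not imply invertibility (Yoshida et al., 2021). In our main theorem the matrix is unknown and may be singular.

### 2.2 Computational Hardness

Diakonikolas et al. (2025b) showed that singular matrices can make linear classification hard for statistical queries, even with three labels. In their matrices, one row is a convex combination of the others. Theorem 11 shows that, for one-against-all classifiers, this is the only obstruction.

Diakonikolas et al. (2025a) proved a $d^{\Omega(L)}$ lower bound for $L$ labels when each example excludes a single label. Theorem 10 concerns small candidate sets and small ambiguity degree.

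### 2.3 Techniques

Multiplying linear functions to represent a parity of halfspaces is classical (see Baum, 1990). We use the noise-tolerant halfspace learner of Diakonikolas et al. (2019) as a subroutine. Our boosting procedure is a vector-valued form of boosting with branching programs (Mansour and McAllester, 2002; Kalai, 2004; Kalai and Servedio, 2005; Globus-Harris et al., 2023). The lower bounds hide a quadrature rule in a random direction, following Diakonikolas et al. (2017, 2023).

The main new step is Lemma 5. It turns candidate sets into a balanced binary problem in which the noise of every class is bounded away from $1/2$.

## 3. Formulation

An example is a triple $(X,Y,\mathbf Y)$ drawn from a distribution $P$. The input $X$ has $d$ rational coordinates of at most $b$ bits each. The hidden label $Y$ lies in $[L]=\{1,\dots,L\}$, and the candidate set $\mathbf Y\subseteq[L]$ contains $Y$. The learner sees independent copies of $(X,\mathbf Y)$. Boldface denotes sets of labels, and all conditions below refer to values of positive probability.

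We call $P$ **separable** if there are linear scores $g_a(x)=w_a\cdot x$ such that
$$g_Y(X)>0\qquad\text{and}\qquad g_a(X)<0\quad\text{for all }a\ne Y .$$
The label is then a function $y(x)$ of the input. Beygelzimer et al. (2019) call the version with a margin strong separability.

The **ambiguity degree** is
$$\varepsilon=\max_{x,\,y,\,a\neq y}P(a\in\mathbf Y\mid X=x,Y=y).$$

The **distortion** of a separable $P$ is the least $\lambda\in[0,\infty]$ such that, for all $x$ and $\mathbf y$,
$$e^{-\lambda}P(\mathbf y\mid Y=y(x))\le P(\mathbf y\mid X=x)\le e^{\lambda}P(\mathbf y\mid Y=y(x)).$$
The standard class-conditional model is $\lambda=0$. It allows arbitrary correlations among the candidates.

The sets have **median size at most $k$** if $P(|\mathbf Y|\le k\mid X=x)\ge 1/2$ for all $x$. We assume $2\le k\le L$. The learner is given $k$, $b$ and an upper bound on $\varepsilon$.

| Symbol | Meaning |
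|---|---|
| $d,\ b,\ L$ | dimension, bits per coordinate, number of labels |
| $k$ | bound on the size, or median size, of a candidate set |
| $\varepsilon,\ \lambda$ | ambiguity degree, distortion |
| $\phi(x)$ | vector of all monomials in $x$ of degree at most $k$ |

Table 1: Notation. The dimension of $\phi(x)$ is at most $(d+1)^k$.

### 3.1 Connection Between Separability and the Max-loss

Cour et al. (2011) present their convex loss as an upper bound on the non-convex max-loss
$$\mathcal L^{\max}_\psi(g(x),\mathbf y)=\psi\Big(\max_{a\in\mathbf y}g_a(x)\Big)+\sum_{a\notin\mathbf y}\psi(-g_a(x)).$$
Our assumption is exactly the realizable case of this loss.

**Proposition 1 (Realizability of the max-loss)** *Let $\varepsilon<1$ and $\psi(u)=\max(0,1-u)$. Some linear scores have zero expected max-loss if and only if $P$ is separable.*

### 3.2 Learning at Every Ambiguity Degree

**Theorem 2 (Polynomial-time learning)** *Let $P$ be separable, with ambiguity degree $\varepsilon<1$, median set size at most $k$, and distortion at most $1/(32k^2)$. There is an algorithm that, given $\delta\in(0,1)$, runs in time*
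$$\Big(\frac{dL}{\delta(1-\varepsilon)}\Big)^{O(k)}\operatorname{poly}(b)$$
*and, with probability at least $1-\delta$, returns $\hat w_1,\dots,\hat w_L$ such that*
$$P\big(\arg\max_a \hat w_a\cdot X\ne Y\big)\le\delta .$$

The range of $\varepsilon$ cannot be enlarged, since at $\varepsilon=1$ two labels may always appear together. The next example shows that the theorem cannot come from inverting the labeling process.

**Example 1** *Let labels 1 and 2 receive a distractor chosen uniformly from $\{3,4\}$, and let labels 3 and 4 receive one from $\{1,2\}$. Then $\varepsilon=1/2$. The distributions $H_a$ of the candidate set given label $a$ satisfy $H_1+H_2=H_3+H_4$. Hence no function of the candidate set is an unbiased estimate of $\mathbb 1(Y=1)$.*

## 4. A Reduction to Noisy Binary Classification

We treat one candidate set $\mathbf s$ at a time. We compare the examples that carry $\mathbf s$ with the examples that exclude one of its labels.

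### 4.1 Unions of Classes

**Lemma 3 (Products of scores)** *Let $P$ be separable and $|\mathbf t|\le k$. The function*
$$G^*_{\mathbf t}(x)=-\prod_{a\in\mathbf t}\big(-g_a(x)\big)$$
*is linear in $\phi(x)$. It is positive if $y(x)\in\mathbf t$ and negative otherwise.*

Every union of at most $k$ classes is therefore a halfspace in the features $\phi$. We will not control which union our binary labels describe, so we need all of them to be halfspaces.

### 4.2 Exclusion Problems

The following definition isolates what we use about partial labels. Each input has a vector of observable statistics, and its class forces one coordinate to have mean zero.

**Definition 4 (Exclusion problem)** *Let $2\le|\mathbf s|\le k$, $I=\{0\}\cup\mathbf s$ and $\sigma\in(0,1]$. Let $Q$ be a distribution of pairs $(X,V)$ with $V\in\{-1,0,1\}^I$, whose inputs have separable classes $y(x)$. Write $m(x)=\mathbb E_Q[V\mid X=x]$. We call $Q$ an exclusion problem if the following hold.*

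1. *All $m_i(x)$ are nonnegative. If $y(x)\in\mathbf s$ then $m_{y(x)}(x)=0$, and otherwise $m_0(x)=0$.*
2. *$\sum_{i\in I} m_i(x)\ge\sigma$.*
3. *For each $a\in\mathbf s$ there is a vector $\mu^a\ge0$ such that every $x$ of class $a$ satisfies, for some scalar $s(x)>0$,*
$$e^{-1/(32k^2)}\,s(x)\,\mu^a\le m(x)\le e^{1/(32k^2)}\,s(x)\,\mu^a\quad\text{coordinatewise.}$$

The task is to find $J(x)\in I$ for which $\mathbb E_Q[V_{J(X)}]$ is small. The vectors $\mu^a$ are unknown.

### 4.3 Splitting a Region

Let $R$ be a set of inputs, and let $\pi=\mathbb E_Q[V\mid X\in R]$. If some $\pi_i$ is small, we can take $J=i$ on $R$. Otherwise, for a probability vector $c$ on $\mathbf s$, consider the statistic
$$\frac{V_0}{\pi_0}-\sum_{a\in\mathbf s}c_a\frac{V_a}{\pi_a}. \tag{1}$$

It has mean zero on $R$, and its conditional mean is negative on every class outside $\mathbf s$. On a class $a\in\mathbf s$, the term $V_a$ has mean zero. Shifting weight toward $c_a$ therefore shrinks the sum in (1) on that class, while the overall mean stays zero. As a result, a random $c$ is likely to give every class a definite sign. The statistic is then a noisy label for a union of classes, and Lemma 3 applies.

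**Lemma 5 (Splitting)** *Let $Q$ be an exclusion problem, $\rho\in(0,1)$ and $\beta=\rho\sigma/(512k^3)$. Algorithm 1 uses $n_1$ examples from $Q(\cdot\mid R)$ and returns a $\pm1$-valued function $h$. Both $n_1$ and the running time are $\operatorname{poly}((d+1)^k,b,1/\beta)$. If every $\pi_i$ exceeds $\rho$, then with probability at least $1/4$,*
$$\mathbb E\,\big\|\mathbb E[V\mid h(X)]-\pi\big\|_2^2\ge\beta^2/16,$$
*where the expectations are under $Q(\cdot\mid R)$.*

### 4.4 Boosting

Conditioning on a set of inputs leaves $m(x)$ unchanged, so Lemma 5 can be applied repeatedly. To keep the number of regions small, we merge regions whose estimated means agree. These means have at most $k+1$ coordinates, however large $L$ is.

**Proposition 6 (Solving exclusion problems)** *For any exclusion problem and $\rho\in(0,1)$, Algorithm 2 runs in time $(dk/(\rho\sigma))^{O(k)}\operatorname{poly}(b)$. Its output satisfies $\mathbb E_Q[V_{J(X)}]\le4\rho$ in expectation over the run.*

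## 5. Transductive and Inductive Analysis

For a candidate set $\mathbf s$ with $2\le|\mathbf s|\le k$, define $Q_{\mathbf s}$ by tossing a fair coin.

- On heads, draw an example conditioned on $\mathbf Y=\mathbf s$. Set $V_0=1$ and $V_a=0$ for $a\in\mathbf s$.
- On tails, draw an unconditioned example. Set $V_0=0$ and $V_a=\mathbb 1(a\notin\mathbf Y)$ for $a\in\mathbf s$.

This is an exclusion problem, and its solution selects the true label from $\mathbf s$.

**Proposition 7 (Disambiguation)** *Under the assumptions of Theorem 2, for any $\eta\in(0,1)$, one can compute maps $J_{\mathbf s}$, for $|\mathbf s|\le k$, in time $(dL/(\eta(1-\varepsilon)))^{O(k)}\operatorname{poly}(b)$. In expectation over the run,*
$$P\big(|\mathbf Y|\le k,\ J_{\mathbf Y}(X)\neq Y\big)\le\eta .$$

To disambiguate the small candidate sets of a large enough training sample, we learn the maps on each half and apply them to the other half. To obtain Theorem 2, we take $\eta$ so small that a fresh sample is likely to be disambiguated without any mistake. A linear program then fits the classifier.

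## 6. A Convex Formulation for Input-dependent Ambiguity

We now allow arbitrary distortion and assume $|\mathbf Y|\le k$. Give each nonempty set $\mathbf t$ of at most $k$ labels its own score $G_{\mathbf t}(x)=\theta_{\mathbf t}\cdot\phi(x)$, and define
$$\mathcal L_\psi(G(x),\mathbf y)=\psi\big(G_{\mathbf y}(x)\big)+\sum_{\mathbf t:\ \mathbf t\cap\mathbf y=\emptyset}\psi\big(-G_{\mathbf t}(x)\big). \tag{2}$$
For convex $\psi$ this loss is convex in $\theta$. It decomposes into one binary problem for each $\mathbf t$.

Call $\mathbf t$ *accepted* at $x$ if $G_{\mathbf t}(x)>0$. If some set is accepted, and the accepted sets have exactly one common label, the classifier $h_G$ predicts that label. Otherwise it abstains, which counts as an error.

**Proposition 8 (True loss bound)** *Let $\psi\ge0$, with $\psi(u)\ge1$ for $u\le0$. If $|\mathbf Y|\le k$ and $\varepsilon<1/k$, then every $G$ satisfies*
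$$P(h_G(X)\ne Y)\le\frac{1}{1-k\varepsilon}\,\mathbb E_P\big[\mathcal L_\psi(G(X),\mathbf Y)\big].$$

By Lemma 3, the right side can be made zero for the hinge loss on every separable distribution.

**Corollary 9 (Convex learning)** *Let $P$ be separable, with $|\mathbf Y|\le k$ and $\varepsilon<1/k$. Minimizing the empirical loss (2) with the hinge function gives error at most $\delta$ with probability at least $1-\delta$. The sample size and running time are polynomial in $(dL)^k$, $b$, $1/\delta$ and $1/(1-k\varepsilon)$.*

## 7. Limits of Efficient Learning

A statistical query algorithm submits $[-1,1]$-valued functions of the observed example. For each one it receives the expectation up to an additive tolerance. The lower bounds below hold unconditionally for such algorithms.

### 7.1 Size of the Candidate Sets

**Theorem 10 (The exponent is linear in $k$)** *Fix integers $k,q\ge3$. For infinitely many $d$, there is a family of separable distributions with*
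$$L=kq,\qquad |\mathbf Y|=k,\qquad \lambda=0,\qquad \varepsilon\le 2/q,\qquad b=O(\log d)$$
*and the following property. Any statistical query algorithm that, on each member, reaches accuracy above $2/q$ with probability $2/3$ needs $2^{d^{\Omega(1)}}$ queries or tolerance $O(d^{-(k-2)/16})$.*

In the class-conditional model, the two parameters thus have separate roles. The ambiguity degree decides whether learning is guaranteed to be possible, and the set size decides the exponent of its cost.

### 7.2 Other Forms of Weak Supervision

Suppose that an example of class $a$ comes with an observation $O$ from a finite set. The observation is drawn from a known distribution $H_a$, independently of the input. This covers noisy labels and candidate sets that sometimes omit the true label.

**Theorem 11 (Dichotomy)** *Fix distinct distributions $H_1,\dots,H_L$, and consider inputs with separable classes.*

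1. *If no $H_a$ is a convex combination of the others, error $\delta$ can be reached with probability $1-\delta$ in time $\operatorname{poly}(d,b,1/\delta)$.*
2. *Otherwise, for every even $r\ge2$ there is $\delta_r>0$ with the following property. For infinitely many $d$, and with $b=O(\log d)$, any statistical query algorithm that reaches error $\delta_r$ with probability $2/3$ needs $2^{d^{\Omega(1)}}$ queries or tolerance $O(d^{-r/16})$.*

Partial labels with $\varepsilon<1$ always fall in the first case. The event $a\in\mathbf Y$ has probability 1 under $H_a$ and at most $\varepsilon$ under every other row.

## 8. Conclusion

For separable classes and class-conditional candidate sets of bounded size, the condition $\varepsilon<1$ suffices for polynomial-time learning. The exponent is optimal up to a constant factor among statistical query algorithms. Our results are theoretical, and the polynomials are large.

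Two cases remain open. The first is arbitrary input dependence with $1/k\le\varepsilon<1$. The second is data that a linear arg-max rule classifies correctly but that is not separable one class against the rest. A class is then an intersection of halfspaces. Lemma 3 has no analogue there, since representing an intersection of even two halfspaces as a halfspace requires exponentially many features (Bun and Juvekar, 2026).

## Appendix A. Splitting and Boosting

Algorithm 1 calls the learner of Theorem 12 below. We stop that learner, and the evaluation of its hypothesis, at their guaranteed time bounds, and default to the value $+1$. Algorithm 1 therefore returns a function on every input sample.

**Algorithm 1** Splitting a region $R$

1. Estimate $\pi$ by the mean $\hat\pi$ of $O(\beta^{-2}\log(2k))$ examples. If some $\hat\pi_i<\rho/2$, return $h\equiv1$.
2. For $a\in\mathbf s$, draw independent $u_a$ uniformly from $\{2k+1,\dots,4k\}$. Set $c_a=u_a/\sum_{a'}u_{a'}$.
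3. Define the linear functions
$$\xi_+(v)=\frac{v_0}{\hat\pi_0},\qquad \xi_-(v)=\sum_{a\in\mathbf s}c_a\frac{v_a}{\hat\pi_a},\qquad \xi=\frac\rho4(\xi_+-\xi_-).$$
4. Give each remaining example $(X,V)$ an independent label $B\in\{\pm1\}$ with mean $\xi(V)$.
5. Run the learner of Theorem 12 on the pairs $(\phi(X),B)$, with noise bound $(1-\beta)/2$ and excess error $\beta/4$. Return its hypothesis.

For Algorithm 2, set
$$\tau=\frac{\rho^2\beta^2}{64},\quad T=n_2=\Big\lceil\frac{2(k+1)}\tau\Big\rceil,\quad W=(2n_2+1)^{k+1},\quad N=\Big\lceil\frac{4(k+1)W(n_1+n_2)}\tau\Big\rceil .$$

**Algorithm 2** Boosting

1. Let $\mathcal P_1$ be the partition of the input space with a single cell.
2. For $t=1,\dots,T$:
   - Draw $N$ examples. In each cell of $\mathcal P_t$ that receives at least $n_1$, run Algorithm 1 on the first $n_1$, and split the cell according to $h$. Call the resulting partition $\mathcal P'_t$.
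   - Draw $N$ new examples. On each cell of $\mathcal P'_t$ that receives at least $n_2$, let $p_t$ be the mean of $V$ over the first $n_2$. On the other cells let $p_t=0$.
   - Let $\mathcal P_{t+1}$ consist of the level sets of $p_t$.
3. Draw $t$ uniformly from $\{1,\dots,T\}$. Return $J(x)=\arg\min_{i\in I}p_t(x)_i$, with ties broken by index.

## Appendix B. Proofs

We use three published results.

**Theorem 12 (Diakonikolas et al., 2019)** *Let inputs in $\mathbb R^D$ of bit complexity $b'$ be labeled by a halfspace, and let each label be flipped with an input-dependent probability at most $\eta<1/2$. There is an algorithm that runs in time $\operatorname{poly}(D,b',1/\alpha)$ and, with probability at least $2/3$, returns a hypothesis whose error on the noisy labels is at most $\eta+\alpha$.*

**Theorem 13 (Blumer et al., 1989)** *Let a family of events have VC dimension $v$. With probability at least $1-\eta$, a sample of size $O\big((v\log(2/\alpha)+\log(2/\eta))/\alpha\big)$ meets every event in the family whose probability exceeds $\alpha$.*

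Call a distribution $A$ on $\mathbb R$ *$(r,\nu)$-matching* if $|\mathbb E_Af-\mathbb E_{\mathcal N(0,1)}f|\le\nu$ for every polynomial $f$ of degree at most $r$ with $\mathbb E_{\mathcal N(0,1)}f^2=1$. For a unit vector $v\in\mathbb R^n$, let $P^A_v$ have law $A$ along $v$ and an independent standard Gaussian law on $v^\perp$.

**Theorem 14 (Diakonikolas et al., 2023, a special case of Proposition 3.1)** *Fix an even $r$. There is a constant $C_r$ such that the following holds for all large $n$. For every $(r,\nu)$-matching $A$ and every $F:\mathbb R^n\to[-1,1]$, a uniformly random unit vector $v$ satisfies*
$$\big|\mathbb E_{P^A_v}F-\mathbb E_{\mathcal N(0,I_n)}F\big|\le C_rn^{-r/8}+2\nu$$
*except with probability $2^{-n^{\Omega(1)}}$.*

We also need an elementary fact.

**Lemma 15** *Draw $N$ independent points from a space partitioned into at most $W$ cells. The expected total probability of the cells that receive fewer than $n$ points is at most $Wn/N$.*

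**Proof.** Draw one more point. Among the $N+1$ points, at most $Wn$ share their cell with fewer than $n$ others. By exchangeability, the last point is one of these with probability at most $Wn/(N+1)$. ■

**Proof of Proposition 1 (Realizability of the max-loss).** The inputs have finite support. Separating scores can therefore be scaled so that $g_Y\ge1$ and $g_a\le-1$ for $a\ne Y$, and the loss is then zero.

Conversely, suppose the expected loss is zero, and fix $(x,y)$. Each $a\neq y$ is absent from $\mathbf Y$ with positive probability, so $g_a(x)\le-1$. Some candidate has score at least 1, and it can only be $y$. ■

**Proof of Lemma 3 (Products of scores).** The function is a polynomial of degree at most $k$. If $y(x)\notin\mathbf t$, every factor $-g_a(x)$ is positive. Otherwise exactly one factor is negative. The empty set gives $G^*_\emptyset=-1$. ■

**Proof of Lemma 5 (Splitting).** Assume that all $\pi_i>\rho$. By Hoeffding's inequality, $\|\hat\pi-\pi\|_\infty\le\beta/4$ with probability at least $9/10$. Fix such a $\hat\pi$. Then $\rho/2\le\hat\pi_i\le1$, so the coefficient vector of $\xi$ has $\ell_1$ norm at most 1. In particular, step 4 is well defined. Since $\xi(\hat\pi)=0$,
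$$|\xi(\pi)|\le\beta/4. \tag{3}$$

*Every class has a definite sign.* We claim that, with probability at least $1/2$ over the $u_a$, the sign of $\xi(m(x))$ depends only on $y(x)$, and every $x$ satisfies
$$\big|\xi_+(m(x))-\xi_-(m(x))\big|\ge\frac{\xi_+(m(x))+\xi_-(m(x))}{64k^2}. \tag{4}$$
Note first that $c_a\ge1/(2k)$. Conditions 1 and 2 of Definition 4 then give
$$\xi_+(m(x))+\xi_-(m(x))\ge\sigma/(2k). \tag{5}$$

If $y(x)\notin\mathbf s$, then $\xi_+(m(x))=0$. So (4) holds and the sign is negative.

Now take a class $a\in\mathbf s$ of positive probability. Conditions 1 and 3 give $\mu^a_a=0$. Fix $u_{a'}$ for all $a'\neq a$, and let $U$ be their sum. Then $\xi_+(\mu^a)$ does not depend on $u_a$, and
$$\xi_-(\mu^a)=\frac{K}{u_a+U},\qquad\text{where}\quad K=\sum_{a'\in\mathbf s\setminus\{a\}}\frac{u_{a'}\mu^a_{a'}}{\hat\pi_{a'}} .$$
If $\xi_+(\mu^a)=0$ or $K=0$, the corresponding term vanishes on the whole class by condition 3. The claim for this class then follows from (5).

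Otherwise,
$$\log\frac{\xi_+(\mu^a)}{\xi_-(\mu^a)}=\log\frac{\xi_+(\mu^a)}{K}+\log(u_a+U).$$
Since $u_a+U\le4k^2$, different values of $u_a$ give values of this logarithm that are at least $1/(4k^2)$ apart. So at most one of the $2k$ choices of $u_a$ makes its absolute value smaller than $1/(8k^2)$. By a union bound, with probability at least $1/2$ this happens for no $a\in\mathbf s$.

By condition 3, replacing $\mu^a$ with $m(x)$, for $x$ of class $a$, changes the logarithm by at most $1/(16k^2)$. It therefore keeps its sign and has absolute value at least $1/(16k^2)$. For positive $p$ and $q$,
$$\frac{|p-q|}{p+q}=\tanh\Big(\frac12\Big|\log\frac pq\Big|\Big).$$
Since $\tanh(1/(32k^2))\ge1/(64k^2)$, this proves (4) and the claim.

*The binary problem has bounded noise.* On the event of the claim, (4) and (5) give
$$\big|\mathbb E[B\mid X=x]\big|=|\xi(m(x))|\ge\frac\rho4\cdot\frac1{64k^2}\cdot\frac\sigma{2k}=\beta .$$
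The classes with positive sign form a subset $\mathbf t$ of $\mathbf s$. By Lemma 3, $B$ is the label of the halfspace $G^*_{\mathbf t}$, flipped with probability at most $(1-\beta)/2$. By Theorem 12, with probability at least $2/3$ the hypothesis $h$ has error at most $1/2-\beta/4$. Equivalently,
$$\mathbb E[h(X)\,\xi(V)]=\mathbb E[h(X)B]\ge\beta/2 .$$

*The split explains variance.* Using (3), the linearity of $\xi$ and the bound on its coefficients,
$$\frac\beta4\le\mathbb E\Big[h(X)\,\xi\big(\mathbb E[V\mid h(X)]-\pi\big)\Big]\le\mathbb E\,\big\|\mathbb E[V\mid h(X)]-\pi\big\|_2 .$$
Squaring and applying Jensen's inequality gives the stated bound. The three events hold together with probability at least $\frac9{10}\cdot\frac12\cdot\frac23>\frac14$. ■

**Proof of Proposition 6 (Solving exclusion problems).** Each coordinate of $p_t$ takes at most $2n_2+1$ values. Hence $\mathcal P_t$ has at most $W$ cells, and $\mathcal P'_t$ has at most $2W$. The algorithm uses $2NT$ examples. It finds the cell of an input with at most $T$ hypothesis evaluations and table lookups. This gives the time bound.

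Let $\bar m_t(x)$ and $\bar m'_t(x)$ be the means of $V$ on the cells of $\mathcal P_t$ and $\mathcal P'_t$ that contain $x$. Define
$$\Phi_t=\mathbb E_Q\|V-\bar m_t(X)\|_2^2,\qquad\Phi'_t=\mathbb E_Q\|V-\bar m'_t(X)\|_2^2 .$$
Both lie in $[0,k+1]$. Let $q_t$ be the $Q$-probability of the cells of $\mathcal P_t$ on which every coordinate of $\bar m_t$ exceeds $\rho$. Below, $\mathbb E$ also averages over the run.

*Splitting.* The difference $\Phi_t-\Phi'_t$ is the sum, over cells $R$, of $Q(R)$ times the variance explained by the split of $R$. Every term is nonnegative. Conditioned on the cells in which the sampled points fall, the examples in $R$ are independent draws from $Q(\cdot\mid R)$. Since $Wn_1/N\le\tau$, Lemmas 5 and 15 give
$$\mathbb E[\Phi_t-\Phi'_t]\ge\frac{\beta^2}{64}\big(\mathbb E q_t-\tau\big). \tag{6}$$

*Merging.* On a cell with $n_2$ examples, the expected squared error of $p_t$ is at most $(k+1)/n_2$. On any other cell it is at most $k+1$. By Lemma 15,
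$$\mathbb E\|p_t(X)-\bar m'_t(X)\|_2^2\le(k+1)\Big(\frac1{n_2}+\frac{2Wn_2}N\Big)\le\tau. \tag{7}$$
The function $p_t$ is constant on the cells of $\mathcal P_{t+1}$ and on those of $\mathcal P'_t$. Therefore
$$\Phi_{t+1}\le\mathbb E_Q\|V-p_t(X)\|_2^2=\Phi'_t+\mathbb E_Q\|p_t(X)-\bar m'_t(X)\|_2^2 .$$
Combining this with (6) and (7), and summing over $t$,
$$\frac1T\sum_{t=1}^T\mathbb Eq_t\le\tau+\frac{64}{\beta^2}\Big(\frac{k+1}T+\tau\Big)\le\tau+\frac32\rho^2\le2\rho .$$

*The output.* Fix the chosen round $t$. The map $J$ is constant on the cells of $\mathcal P'_t$ and minimizes $p_t$. By (7),
$$\mathbb E[V_{J(X)}]=\mathbb E\big[\bar m'_t(X)_{J(X)}\big]\le\mathbb E\big[\min_i\bar m'_t(X)_i\big]+2\sqrt\tau .$$
The minimum is concave and $\mathcal P'_t$ refines $\mathcal P_t$, so
$$\mathbb E\big[\min_i\bar m'_t(X)_i\big]\le\mathbb E\big[\min_i\bar m_t(X)_i\big]\le\rho+\mathbb Eq_t .$$
Averaging over $t$ and using $2\sqrt\tau\le\rho$ gives the bound $4\rho$. ■

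**Proof of Proposition 7 (Disambiguation).** We first check that $Q_{\mathbf s}$ is an exclusion problem with $\sigma=1-\varepsilon$. By Bayes' rule,
$$m_0(x)=s(x)\frac{P(\mathbf s\mid x)}{P(\mathbf s)},\qquad m_a(x)=s(x)\,P(a\notin\mathbf Y\mid x),\qquad s(x)=\Big(1+\frac{P(\mathbf s\mid x)}{P(\mathbf s)}\Big)^{-1}.$$
Condition 1 holds because $Y\in\mathbf Y$. The set $\mathbf s$ contains a label other than $y(x)$, and $s(x)=1-m_0(x)$. Hence
$$\sum_im_i(x)\ge m_0(x)+(1-m_0(x))(1-\varepsilon)\ge1-\varepsilon,$$
which is condition 2. Condition 3 follows from the distortion bound, with
$$\mu^a_0=\frac{P(\mathbf s\mid Y=a)}{P(\mathbf s)},\qquad\mu^a_{a'}=P(a'\notin\mathbf Y\mid Y=a).$$

*The procedure.* Set $\rho=\eta(1-\varepsilon)/(25L)$, and let $M=2NT$ be the number of examples that Algorithm 2 uses. Draw a pool of $\lceil(L+1)^kM/\rho\rceil$ examples. Call $\mathbf s$ *frequent* if $2\le|\mathbf s|\le k$ and it occurs at least $M$ times in the pool.

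For each frequent $\mathbf s$, run Algorithm 2 on $Q_{\mathbf s}$ to obtain $J_{\mathbf s}$. Use the occurrences in the pool for heads and fresh examples for tails. For a singleton $\mathbf s$, let $J_{\mathbf s}$ be its label. For all other sets, let $J_{\mathbf s}=0$.

*The error.* By Lemma 15, the sets of size between 2 and $k$ that are not frequent have expected total probability at most $\rho$.

Now condition on the candidate sets in the pool. The inputs that carry $\mathbf s$ are then independent draws from $P(\cdot\mid\mathbf Y=\mathbf s)$. For frequent $\mathbf s$, Proposition 6 bounds the expectation of
$$e_{\mathbf s}=\tfrac12P\big(J_{\mathbf s}(X)=0\mid\mathbf Y=\mathbf s\big)+\tfrac12P\big(J_{\mathbf s}(X)\in\mathbf s\setminus\mathbf Y\big)$$
by $4\rho$. The outputs $J_{\mathbf s}=0$ on frequent sets therefore contribute at most $8\rho$ to the expected error.

Let $F_{\mathbf s}$ be the set of inputs with $J_{\mathbf s}(x)\in\mathbf s\setminus\{y(x)\}$. On $F_{\mathbf s}$, the label $J_{\mathbf s}(x)$ is absent from $\mathbf Y$ with probability at least $1-\varepsilon$. Thus $P(X\in F_{\mathbf s})\le2e_{\mathbf s}/(1-\varepsilon)$. Since $e^\lambda\le2$,
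$$P(\mathbf Y=\mathbf s,\ X\in F_{\mathbf s})\le2\sum_{a=1}^LP(\mathbf s\mid Y=a)\,P(X\in F_{\mathbf s},\,Y=a)\le\frac{4e_{\mathbf s}}{1-\varepsilon}\sum_{a=1}^LP(\mathbf s\mid Y=a).$$
Taking expectations and summing over $\mathbf s$ gives at most $16L\rho/(1-\varepsilon)$. The three contributions total at most $25L\rho/(1-\varepsilon)=\eta$. ■

**Proof of Theorem 2 (Polynomial-time learning).** Let $\chi_a=1$ if $Y=a$, and $\chi_a=-1$ otherwise. For each $a$, the events
$$\{|\mathbf Y|\le k,\ \chi_a\,w\cdot X\le0\},\qquad w\in\mathbb R^d,$$
form a family of VC dimension at most $d$. Take $n=O\big((dL/\delta)\log(2L/\delta)\big)$. By Theorem 13 and a union bound, with probability at least $1-\delta/2$, a sample of size $n$ meets every event in these $L$ families whose probability exceeds $\delta/(2L)$.

Apply Proposition 7 with $\eta=\delta/(2n)$. Draw $n$ fresh examples, keep those with $|\mathbf Y|\le k$, and label them by $J_{\mathbf Y}(X)$. With probability at least $1-\delta/2$, all these labels are correct.

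In that case separability makes the constraints $\chi_a\,\hat w_a\cdot x\ge1$ feasible on the kept examples, and we solve them by linear programming. When both good events hold,
$$P\big(|\mathbf Y|\le k,\ \chi_a\,\hat w_a\cdot X\le0\big)\le\frac{\delta}{2L}\qquad\text{for every }a .$$
The median size assumption then gives $P(\chi_a\,\hat w_a\cdot X\le0)\le\delta/L$. Outside a set of probability $\delta$, the true label is the only one with a positive score. Substituting $\eta$ in Proposition 7 gives the running time. ■

**Proof of Proposition 8 (True loss bound).** Fix $(x,y)$ with $h_G(x)\ne y$. It suffices to show that, conditioned on $(x,y)$, the loss is at least 1 with probability at least $1-k\varepsilon$. There are three cases.

- No set is accepted. Then $G_{\mathbf Y}(x)\le0$ always.
- Some accepted set $\mathbf t$ omits $y$. By a union bound, $\mathbf Y$ is disjoint from $\mathbf t$ with probability at least $1-k\varepsilon$. The loss then includes $\psi(-G_{\mathbf t}(x))\ge1$.
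- All accepted sets contain $y$ and a common label $a\ne y$. With probability at least $1-\varepsilon$ we have $a\notin\mathbf Y$. Then $\mathbf Y$ is not accepted, so $G_{\mathbf Y}(x)\le0$. ■

**Proof of Corollary 9 (Convex learning).** By Lemma 3, suitable multiples of the $G^*_{\mathbf t}$ have zero empirical hinge loss. Linear programming therefore finds scores $G$ with zero empirical loss. For each $\mathbf t$, the sample then avoids the event
$$\{\mathbf Y=\mathbf t,\ G_{\mathbf t}(X)\le0\}\ \cup\ \{\mathbf Y\cap\mathbf t=\emptyset,\ G_{\mathbf t}(X)\ge0\}.$$
As $\theta_{\mathbf t}$ varies, these events have VC dimension at most $(d+1)^k$. By Theorem 13 and a union bound over $\mathbf t$, a sample of the stated size ensures, with probability $1-\delta$, that each avoided event has probability at most $\delta(1-k\varepsilon)/(L+1)^k$. Now apply Proposition 8 with $\psi(u)=\mathbb 1(u\le0)$. ■

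**A construction for the lower bounds.** Let $(t,O)$ be a pair with finitely many values, where $t$ is a bounded real number that determines the label and $O$ is the observation. Suppose that each conditional law of $t$ given $O$ is $(r,\nu)$-matching, with $\nu=O(n^{-r})$. For a unit vector $v\in\mathbb R^n$, let $U$ be $tv$ plus an independent standard Gaussian vector in $v^\perp$. The input $X$ lists the monomials of degree at most 2 in $U$. Thus $d=\binom{n+2}2$, and every quadratic polynomial in $t$ is linear in $X$.

In the *null distribution*, $U$ is standard Gaussian and independent of $O$. Apply Theorem 14 for each value of $O$. For any fixed query, the true and null expectations differ by at most
$$\tau_0=O(n^{-r/8})=O(d^{-r/16}),$$
except with probability $2^{-n^{\Omega(1)}}$ over $v$.

Consider an algorithm that makes at most $2^{n^c}$ queries of tolerance at least $\tau_0$, for a small constant $c>0$. Fix its random bits and give it the null answers. Its queries and its output $h$ then do not depend on $v$. By a union bound, all the answers are valid with probability $1-o(1)$ over $v$. It therefore suffices to show that any fixed $h$ has large error for a $1-o(1)$ fraction of the directions $v$.

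To obtain $b=O(\log d)$, condition on $\|U\|_\infty\le n$ and round $U$ to a fine enough inverse-polynomial grid. The conditioning changes expectations by $e^{-\Omega(n^2)}$, and a function of the rounded input is a function of $U$. In both applications the values of $t$ are at least $n^{-r}$ apart, so rounding preserves the signs of the scores given below. The observation remains independent of the input given the label.

**Proof of Theorem 10 (The exponent is linear in $k$).** The Gauss–Hermite rule with $k$ nodes has distinct nodes $t_i$ and positive weights $\omega_i$. For any $k$ distinct nodes, there are unique weights that match the Gaussian moments of degrees $0,\dots,k-1$, and these weights depend continuously on the nodes. We can therefore choose distinct points $t_{i,j}$ near $t_i$, for $j\in[q]$, with the following property. For every $(j_1,\dots,j_k)$, the weights of the nodes $t_{1,j_1},\dots,t_{k,j_k}$ are within a factor $\sqrt2$ of $\omega_1,\dots,\omega_k$.

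The labels are the pairs $(i,j)$. Draw $(j_1,\dots,j_k)$ uniformly from $[q]^k$, and set $\mathbf Y=\{(i,j_i):i\in[k]\}$. Choose $Y\in\mathbf Y$ according to the weights of these nodes, and set $t=t_Y$.

Given $\mathbf Y$, the law of $t$ is $(r,0)$-matching, where $r\ge k-2$ is the largest even integer below $k$. Given $Y=(i,j)$, the other indices have a joint law that is at most twice the uniform law, so $\varepsilon\le2/q$. If $\Delta$ is half the least distance between the points $t_a$, then the scores $g_a=\Delta^2-(t-t_a)^2$ separate the classes.

Each label belongs to $\mathbf Y$ with probability $1/q$. So for any fixed $h$, the event $h(X)\in\mathbf Y$ has probability $1/q$ under the null distribution. For large $n$ and a $1-o(1)$ fraction of directions $v$,
$$P(h(X)=Y)\le P(h(X)\in\mathbf Y)\le1/q+\tau_0\le2/q .\qquad ■$$

**Proof of Theorem 11 (Dichotomy).** *Part 1.* Separate each $H_a$ strictly from the convex hull of the other rows. This gives a constant $\gamma\in(0,1]$ and $[-1,1]$-valued functions $f_a$ such that
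$$\mathbb E_{H_a}f_a=0,\qquad\mathbb E_{H_{a'}}f_a\ge\gamma\quad\text{for }a'\ne a .$$
Take $\mathbf s=[L]$, $k=L$ and $V_0=1$. Let $V_a\in\{\pm1\}$ have mean $f_a(O)$. This is an exclusion problem with $\sigma=1$, and $m_i(x)\ge\gamma$ for every $i\ne y(x)$. By Proposition 6, the expected error of $J$ is at most $4\rho/\gamma$. Set $\rho=\gamma\delta^2/4$ and apply Markov's inequality.

*Part 2.* After relabeling, $H_L=\sum_{a<L}\alpha_aH_a$ for a probability vector $\alpha$. The rows are distinct, so we may assume $\alpha_1,\alpha_2>0$.

The Gauss–Hermite rule with $r+1$ nodes has a node at 0, with some weight $\omega>0$. Let $\zeta=n^{-r}$. Replace this node by the points $a\zeta$ for $a<L$, giving $a\zeta$ weight $\omega\alpha_a$ and label $a$. Give every other node the label $L$. For large $n$, the classes are separated by
$$g_a=(\zeta/2)^2-(t-a\zeta)^2\quad(a<L),\qquad g_L=t^2-(L\zeta)^2 .$$

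The observation has law $H_L$ on each unchanged node, and also on the new points taken together. Hence, given any observation, the law of $t$ is the quadrature rule with its central mass moved by at most $L\zeta$. This law is $(r,O(\zeta))$-matching, so the construction above applies.

It remains to bound the error of a fixed $h$. For $a=1,2$, let $A_a$ be the quadrature rule with its whole central mass moved to $a\zeta$. Both are $(r,O(\zeta))$-matching. Apply Theorem 14 to $\mathbb 1(h=1)$ under $A_1$ and under $A_2$, and subtract. For a $1-o(1)$ fraction of directions $v$,
$$\omega\,\big|P(h(X)=1\mid Y=1)-P(h(X)=1\mid Y=2)\big|\le2\tau_0 .$$
For large $n$, the error rates on classes 1 and 2 therefore sum to at least $1/2$. The overall error is at least $\omega\min(\alpha_1,\alpha_2)/2$, and we take $\delta_r$ to be half of this value. ■
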